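# R-iKFAD Finds the Optimal Rank-1 Preconditioner: Factored Friction Beats Factored Second Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

R-iKFAD, introduced by Rajpal and Leimkuhler, damps momentum with a rank-1 friction matrix built from row and column sums of the kinetic energy. It was designed as a counterpart of Adafactor, and its existing theory is continuous-time, deterministic and strongly convex. We analyse the discrete algorithm with stochastic gradients, without linear damping and without convexity. We first prove that, in a small-step limit, its friction is exactly the rank-1 matrix that minimises the AdaGrad criterion for the current gradient noise. We then prove that after sufficiently many steps $T$ the mean $\ell_1$ norm of the gradient is at most $C(NL\Delta\Gamma^2/T)^{1/4}$. Here $C$ is absolute, $N$ is the number of parameters, $L$ is the smoothness constant, $\Delta$ is the initial gap and $\Gamma$ is the minimum of the criterion. For noise of nonnegative rank $k$, factoring increases the resulting iteration bound by at most a factor $k$. Finally, we show that no constant-step method preconditioned through row and column sums of squared gradients has this guarantee. On a class of problems with one square layer of side about $n$, every such method, including Adafactor with any momentum, needs $\Omega(n^{2/3})$ times as many iterations as R-iKFAD. The same factorisation, at the same memory, can thus be polynomially more effective in the momentum equation than in the position equation.

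## 1 Introduction

Adam [9] stores a second-moment estimate for every parameter. Adafactor [16] keeps only the row and column sums $R,C$ of that estimate and reconstructs it as $RC^\top/\mathbf 1^\top R$. Both methods adapt the position update. The iKFAD optimiser [8] adapts a friction coefficient in the momentum update instead. Rajpal and Leimkuhler [14] applied Adafactor's reconstruction to this friction. Their method, R-iKFAD, matched iKFAD on four transformer benchmarks with half the optimiser state.

Their work raises three questions. They ask how close the factored friction is to the best rank-1 friction, and study this numerically. They leave convergence with discrete steps and stochastic gradients as an open problem. They also present R-iKFAD and Adafactor with momentum (Adafactor-m) as one compression placed in two different equations, which invites the question of whether the placement matters.

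We answer all three, and the answers share one mechanism. Adafactor compresses squared gradients, which at a given position do not depend on the compression. R-iKFAD compresses squared momenta, which do. An entry that receives too little friction heats up and contributes more to its row and column. The equilibrium of this feedback is the optimal rank-1 preconditioner (Theorem 1), and the optimal value controls the convergence rate (Theorem 2). Row and column sums of squared gradients do not contain enough information to reproduce that rate (Theorem 4).

## 2 Methodology: R-iKFAD with Noisy Gradients

The parameter $X$ is a list of matrices, called layers, with $N$ entries in total. Products, quotients, powers, exponentials and inequalities of arrays are entrywise. The exceptions are outer products $xy^\top$ and the row and column sums $M\mathbf 1$, $M^\top\mathbf 1$, which are taken layer by layer. The inner product, the Euclidean norm $\|\cdot\|$ and the norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ run over all $N$ entries.

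Throughout, $f$ has an $L$-Lipschitz gradient and $f(X_1)-\inf f\le\Delta$. The algorithm observes
$$G_t=\nabla f(X_t)+\zeta_t,\qquad \mathbb E[\zeta_t\mid\mathcal F_{t-1}]=0,$$
where $\mathcal F_t$ is the history through step $t$. We measure stationarity by
$$\mathcal G_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(X_t)\|_1 .$$

**Splitting discretisation.** We use the BACD scheme of [14] unchanged, with the recommended linear damping $\gamma=0$. Put $\beta=e^{-\alpha h}$ and start with $P_0,R_0,C_0,\tilde\xi_0$ equal to zero. One step is
$$
\begin{aligned}
P'&=P_{t-1}-hG_t,\qquad X_{t+1}=X_t+hP',\qquad P''=e^{-h\tilde\xi_{t-1}/2}P',\\
R_t&=\beta R_{t-1}+\tfrac{1-\beta}{\mu\alpha}(P'')^2\mathbf 1,\qquad 
C_t=\beta C_{t-1}+\tfrac{1-\beta}{\mu\alpha}\big((P'')^2\big)^{\!\top}\mathbf 1,\\
\tilde\xi_t&=\frac{R_tC_t^\top}{\mathbf 1^\top R_t+\epsilon_{\rm stab}},\qquad P_t=e^{-h\tilde\xi_t/2}P'',
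\end{aligned}\tag{1}
$$
with $0/0=0$. A parameter treated elementwise, as in iKFAD, is a $1\times1$ layer with zero stabiliser. The proofs use only an upper bound on the stabiliser, so they cover such layers too.

**The optimal rank-1 preconditioner.** Let $\mathcal R$ be the set of arrays whose layers all have the form $xy^\top$ with positive vectors $x,y$. For an array $\sigma\ge0$ of noise levels, define
$$\Psi_\sigma(H)=\tfrac12\big(\|H\|_1+\langle\sigma^2,1/H\rangle\big),\qquad \Gamma(\sigma)=\inf_{H\in\mathcal R}\Psi_\sigma(H).$$
This is the criterion from which AdaGrad is derived [3, 4]. Its two terms are the distance and noise terms in the standard bound for stochastic gradient descent (SGD) with steps proportional to $1/H$. Without the rank constraint the minimiser is $H=\sigma$, which is Adam's scaling, and the minimum is $\|\sigma\|_1$.

If $\sigma>0$, then $\Psi_\sigma$ is strictly convex and coercive in $\log H$, which ranges over a linear space. It therefore has a unique minimiser $H^\star(\sigma)\in\mathcal R$, characterised by
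$$H\mathbf 1=(\sigma^2/H)\mathbf 1,\qquad H^\top\mathbf 1=(\sigma^2/H)^\top\mathbf 1.\tag{2}$$

## 3 Theoretical Results

The proofs are in Appendix A. The first result identifies the friction. The forgetting rate $\alpha$ is fixed, and the noise may depend on the position and be correlated across entries.

**Theorem 1 (The friction is the optimal rank-1 preconditioner).** *Suppose that $\|G_t\|_\infty\le B$ and $\mathbb E[\zeta_t^2\mid\mathcal F_{t-1}]=\sigma(X_t)^2$, where $\sigma(\cdot)$ is uniformly continuous and its entries are at least $\sigma_0>0$. Fix $\alpha>0$ and $\epsilon_{\rm stab}\ge0$. Let $h\to0$, with $\mu$ and $T$ chosen so that*
$$\mu/h^2\to0,\qquad \mu/h^3\to\infty,\qquad h^2T\to\infty .$$
*If $t$ is uniform on $\{1,\dots,T\}$ and independent of the run, then*
$$\sqrt{2\alpha\mu/h}\;\tilde\xi_t-H^\star\big(\sigma(X_t)\big)\longrightarrow0\quad\text{in probability}.$$

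Equations (2) involve every entry of $\sigma$. R-iKFAD solves them with no inner iteration, while its factors hold one number per row and column.

The second result shows that the optimal value $\Gamma(\sigma)$ controls convergence. It uses a different parameter regime, and needs neither bounded gradients nor bounded iterates.

**Theorem 2 (Stochastic nonconvex rate).** *Suppose that $\mathbb E[\zeta_t^2\mid\mathcal F_{t-1}]\le\sigma^2$ for a fixed array $\sigma\ge0$, and that $\mathbb E[\|\zeta_t\|^4\mid\mathcal F_{t-1}]\le B^4$. Let $\Gamma>0$ satisfy $\Gamma\ge\Gamma(\sigma)$, and choose*
$$h=\frac1\Gamma\sqrt{\frac{N\Delta}{T}},\qquad 0<\alpha h\le T^{-9/10},\qquad \mu=\frac{\Delta}{NL(1+\alpha hT)},\qquad 0\le\epsilon_{\rm stab}\le\sqrt L .$$
*There are an absolute constant $C$ and a threshold $T_0=T_0(N,L,\Delta,B,\Gamma)$ such that, for $T\ge T_0$,*
$$\mathcal G_T\le C\left(\frac{NL\Delta\,\Gamma^2}{T}\right)^{1/4}.$$

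The tuning depends on the noise only through the single number $\Gamma$. For unfactored iKFAD, $\Gamma(\sigma)=\|\sigma\|_1$. The standard bound for SGD has $\sqrt N\|\sigma\|$ in place of $\Gamma$. The next result places R-iKFAD between the two.

**Proposition 3 (The price of factoring).** *Always $\|\sigma\|_1\le\Gamma(\sigma)\le\sqrt N\|\sigma\|$. If $\sigma\le\bar\sigma$ and each layer of $\bar\sigma$ is a sum of at most $k$ nonnegative rank-1 matrices, then $\Gamma(\sigma)\le\sqrt k\,\|\bar\sigma\|_1$.*

For noise of nonnegative rank $k$, the iteration bound of R-iKFAD is thus at most $k$ times that of iKFAD, whatever the layer sizes.

To compare with the position equation, call an algorithm a *marginal method* if it has the form
$$V_t=\rho V_{t-1}+(1-\rho)G_t,\qquad X_{t+1}=X_t-W(\hat R_t,\hat C_t)\,V_t,\qquad V_0=0.\tag{3}$$
Here $\rho\in[0,1)$, and $\hat R_t,\hat C_t$ are weighted averages of the row and column sums of $G_1^2,\dots,G_t^2$. The map $W$ is arbitrary, with values in the nonnegative arrays of any rank. Both $\rho$ and $W$ may depend on $T$, $L$, $\Delta$ and the dimensions. The class contains SGD with momentum, row-wise or column-wise second-moment scaling, and constant-step Adafactor-m, the baseline of [14].

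Let $\mathcal P_n$ be the class of problems from Section 2 with one $(n+1)\times(n+1)$ layer, $X_1=0$, $\|G_t\|_\infty\le2$, and conditional variances bounded by some $\sigma^2$ with $\Gamma(\sigma)\le12n$.

**Theorem 4 (Separation).** *There are absolute constants $c,C>0$ with the following property. Let $n$ be the cube of a positive even integer, and let $T\ge T_0(n,L,\Delta)$.*

*(a) R-iKFAD, tuned as in Theorem 2 with $\Gamma=12n$, has $\mathcal G_T\le C\,n\,(L\Delta/T)^{1/4}$ on every problem in $\mathcal P_n$.*

*(b) Every marginal method has $\mathcal G_T\ge c\,n^{7/6}(L\Delta/T)^{1/4}$ on some convex problem in $\mathcal P_n$. This also holds for Adafactor-m with its update clipping.*

At small target accuracy, the iteration counts therefore differ by a factor $\Omega(n^{2/3})$.

### 3.1 Formal balance calculation

The following heuristic explains Theorem 1 and is not used in the proofs. Freeze the friction and neglect the mean gradient. Each step adds $h^2\sigma^2$ to $\mathbb EP^2$ and removes about $2h\tilde\xi\,\mathbb EP^2$. Hence
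$$\mathbb EP^2\simeq\frac{h\sigma^2}{2\tilde\xi}.$$
At equilibrium, $\tilde\xi$ has the same row and column sums as $\mathbb EP^2/(\alpha\mu)$. For $H=\sqrt{2\alpha\mu/h}\,\tilde\xi$, these are precisely equations (2). Adafactor instead matches the row and column sums of $H^2$ to those of $\sigma^2$. The two rules agree when $\sigma$ has rank one, but not in general.

### 3.2 Comparison with tuned hyperparameters

Friction $\tilde\xi$ corresponds to an effective gradient step $h/\tilde\xi$. By Theorem 1 this is approximately $\sqrt{2\alpha\mu h}/H^\star$, so $\sqrt{2\alpha\mu h}$ should play the role of Adam's learning rate. The separately tuned values reported in [14] give the following.

| | DistilBERT | TinyViT | GPT2-S | GPT2-Nano |
|---|---|---|---|---|
| $\sqrt{2\alpha\mu h}$ for R-iKFAD | $2.0\times10^{-5}$ | $2.9\times10^{-4}$ | $1.2\times10^{-4}$ | $2.3\times10^{-3}$ |
| Learning rate for Adam | $3.8\times10^{-5}$ | $5.5\times10^{-4}$ | $6.5\times10^{-4}$ | $1.7\times10^{-3}$ |

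Three pairs agree within a factor of two and the fourth within a factor of six. This is only a consistency check, since those runs need not lie in the limiting regime.

### 3.3 Related Work: Adaptive Friction and Factored Preconditioners

Karoni et al. [8] prove discrete convergence of iKFAD with exact gradients, strong convexity and $\gamma>0$. Rajpal and Leimkuhler [14] treat R-iKFAD with $\gamma=0$, in continuous time and without noise. Their comparison with the best rank-1 approximation drives the factors with iKFAD's momenta, so the feedback behind Theorem 1 is absent from that experiment.

Hong and Lin [5] obtain nonconvex rates for Adafactor under sub-Gaussian noise that are optimal in $T$ up to logarithms. SM3 [1] and extreme tensoring [2] have regret bounds in terms of their own accumulators. These results do not compare a method with the best rank-1 preconditioner. For unfactored AdaGrad and Adam, [6, 17] give $\ell_1$ bounds containing the term $(NL\Delta\|\sigma\|_1^2/T)^{1/4}$, along with logarithms and a further term of order $\|\sigma\|_1T^{-1/4}$. Those results need only second moments, allow coordinatewise smoothness, and have no large threshold on $T$. Jiang et al. [6] also prove a constant-step lower bound for SGD. Theorem 4(b) is a bound of that kind for all marginal methods.

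The unified analysis of Xie et al. [18] requires the preconditioners to come from a matrix algebra, which excludes $\mathcal R$. Li [11] minimises the same type of criterion as $\Psi_\sigma$ over Kronecker groups, using a separate update of the preconditioner. Other methods couple row and column scalings through alternating normalisation [13, 15]. These methods contain feedback by design and are not covered by Theorem 4(b).

Several of our tools have earlier sources. The balance between gradient noise and adaptive friction underlies the thermostats of Jones and Leimkuhler [7]. Relative entropy as a Lyapunov function comes from mirror descent [12]. The counting in Lemma 6 resembles greedy approximation of vertex cover [10].

## 4 Conclusion

R-iKFAD selects the rank-1 friction that is optimal for the AdaGrad criterion. It converges at the rate given by that optimum, and it can be polynomially faster than Adafactor-m at equal memory.

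The results have three limitations. Theorem 1 is asymptotic and assumes bounded gradients. Theorem 2 requires slow forgetting and a large threshold $T_0$, which we have not optimised. Theorem 4 concerns constant hyperparameters, as used in [14], and the criterion $\mathcal G_T$, so it does not cover learning-rate schedules or averaged iterates.

## Appendix A: Stochastic R-iKFAD Convergence Analysis

The symbols $\lesssim$ and $\gtrsim$ hide only absolute constants. We may assume $\alpha h\le1$.

### A.1 Dynamical properties and energy estimates

Write $g_t=\nabla f(X_t)$. With $P',P''$ taken from step $t$, set
$$\eta=h^2,\quad u_t=hP',\quad v_t=hP'',\quad d_t=h\tilde\xi_t,\quad \varepsilon=h\epsilon_{\rm stab},\quad \kappa=\frac{1-\beta}{\alpha h\mu},\quad \nu=1+\alpha hT .$$
Then $1/(2\mu)\le\kappa\le1/\mu$, and (1) becomes
$$
\begin{aligned}
u_t&=\theta_{t-1}u_{t-1}-\eta(g_t+\zeta_t),& X_{t+1}&=X_t+u_t,& \theta_t&=e^{-(d_{t-1}+d_t)/2},\\
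v_t&=e^{-d_{t-1}/2}u_t,& M_t&=\beta M_{t-1}+\kappa v_t^2,& d_t&=\frac{r_tc_t^\top}{s_t+\varepsilon}.
\end{aligned}\tag{4}
$$
Here $u_0=M_0=d_0=d_{-1}=0$. On each layer, $r_t$, $c_t$ and $s_t$ are the row sums, column sums and total of $M_t$. The array $M_t$ is used only in the analysis. Put
$$U=\sum_{t=1}^T\|u_t\|^2 .$$
Since $0\le\theta_t\le1$ and $\nabla f$ is Lipschitz, $u_t$ and $g_t$ have finite fourth moments. All expectations below are therefore finite.

If $x_0=0$ and $0\le\vartheta_t\le1$, Young's inequality gives
$$\sum_{t=1}^\tau\langle x_t-\vartheta_{t-1}x_{t-1},x_t\rangle\ge\frac12\|x_\tau\|^2+\frac12\sum_{t<\tau}\langle1-\vartheta_t,x_t^2\rangle.\tag{5}$$

**Lemma 5 (Variation of the friction).** *For $0\le k<l$,*
$$\sum_{t=k+1}^l\|d_t-d_{t-1}\|_1\le\|d_k\|_1+4\kappa\sum_{t=k+1}^l\|u_t\|^2 .$$

*Proof.* On one layer write $r_t=\beta r_{t-1}+r'$ and $c_t=\beta c_{t-1}+c'$. Both $r'$ and $c'$ have total $\kappa\|v_t\|^2$. Since $s_t+\varepsilon\ge\beta(s_{t-1}+\varepsilon)$,
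$$d_t-d_{t-1}\le\frac{\beta r_{t-1}c'^\top+r'c_t^\top}{s_t+\varepsilon}.$$
The right side is nonnegative, and its entries sum to at most $2\kappa\|v_t\|^2\le2\kappa\|u_t\|^2$. The total decrease of $d$ is at most its initial value plus its total increase. Sum over layers. ∎

The next lemma lets us estimate the kinetic energy as though the friction were any fixed rank-1 array.

**Lemma 6 (Comparison with a fixed friction).** *For every $A\in\mathcal R$, along every run,*
$$U\lesssim\frac\nu\kappa\big(\|A\|_1+N\varepsilon\big)+\sum_{t=1}^T\big\langle(1-\theta_t)u_t^2,\,1+1/A\big\rangle .$$

*Proof.* It suffices to treat one layer. Write $A=\|A\|_1xy^\top$ with probability vectors $x,y$. Call $\kappa v_{t,ij}^2$ the input at $(t,i,j)$. Cut time into at most $\nu$ consecutive blocks of length $\ell=\lceil1/(\alpha h)\rceil$, the last possibly shorter. Note that $\beta^\ell\le e^{-1}\le\beta^{\ell-1}$.

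For a block, let $S$ be its total input and $s^0$ the value of $s$ just before it. The next block starts from at most $s^0/e+S$. Summing over blocks gives $\sum s^0\le2\sum S$. Hence blocks with $S\le s^0/4$ carry at most half of all input. Blocks with $S\le1000(\|A\|_1+\varepsilon)$ carry at most $1000\nu(\|A\|_1+\varepsilon)$.

Consider any other block. Throughout it, $s_t+\varepsilon\le s^0+S+\varepsilon\le6S$. Call $(t,i,j)$ *early* if the block's input to row $i$, up to and including time $t$, is at most $x_iS/4$, or if the corresponding input to column $j$ is at most $y_jS/4$. Early triples carry input at most
$$\sum_i x_iS/4+\sum_j y_jS/4=S/2 .$$
At every other triple, $r_{t,i}\ge x_iS/(4e)$ and $c_{t,j}\ge y_jS/(4e)$. Thus
$$d_{t,ij}\ge\frac{x_iy_jS}{96e^2}\ge A_{ij},\qquad 1-\theta_{t,ij}\ge1-e^{-A_{ij}/2}\ge\frac1{1+2/A_{ij}} .$$
Consequently $S/2\le\kappa\sum_t\langle(1-\theta_t)v_t^2,1+2/A\rangle$, with the sum taken over the block. Since $v_t^2\le u_t^2$, this proves the claimed bound for $\sum_t\|v_t\|^2$. To pass to $U$, use
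$$u_t^2-v_t^2=(1-e^{-d_{t-1}})u_t^2\le(1-\theta_t^2)u_t^2\le2(1-\theta_t)u_t^2 .\qquad∎$$

We now split the momentum into a noise part $z$ and a remainder $q$. Fix a number $\omega$ with $\sqrt{\eta L}\le\omega\le1$, used only in the analysis. Define
$$b_t=1-(1-\omega)\theta_t,\qquad z_t=(1-b_{t-1})z_{t-1}-\eta\zeta_t,\quad z_0=0,\qquad q_t=u_t-z_t .$$
Then $b_t$ is $\mathcal F_t$-measurable, $\max(\omega,1-\theta_t)\le b_t\le\omega+(d_{t-1}+d_t)/2$, and
$$q_t=(1-b_{t-1})q_{t-1}+\omega\theta_{t-1}u_{t-1}-\eta g_t,\tag{6}$$
$$z_{t+1}^2-z_t^2=-(2b_t-b_t^2)z_t^2+\eta^2\zeta_{t+1}^2-2\eta(1-b_t)z_t\zeta_{t+1}.\tag{7}$$
Set
$$Q=\|q_T\|^2+\sum_{t<T}\langle b_t,q_t^2\rangle,\qquad z^*=\max_{t\le T}\|z_t\|_\infty,\qquad g^*=\max_{t\le T}\|g_t\|_\infty .$$
In particular $\omega\sum_{t\le T}\|q_t\|^2\le Q$.

If the conditional variances are at most $\sigma^2$, summing (7) gives $\mathbb E\sum_{t\le T}b_tz_t^2\le\eta^2T\sigma^2$ entrywise. Insert $(1-\theta_t)u_t^2\le2b_tz_t^2+2b_tq_t^2$ into Lemma 6. For any $A\in\mathcal R$ whose entries are at least $\varphi\in(0,1]$, we obtain
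$$\mathbb EU\lesssim\frac\nu\kappa\big(\|A\|_1+N\varepsilon\big)+\eta^2T\langle\sigma^2,1+1/A\rangle+\frac{\mathbb EQ}\varphi .\tag{8}$$

**Lemma 7 (Energy of the remainder).**
$$\mathbb EQ\lesssim\eta\Delta+\omega\,\mathbb EU+\eta\,\mathbb E\Big[z^*g^*\Big(\frac N\omega+\frac{\kappa U}{\omega^2}\Big)\Big].$$

*Proof.* Pair (6) with $q_t$, sum, and apply (5). The term containing $u_{t-1}$ contributes at most $\omega U+Q/4$. Smoothness gives $-\sum_t\langle g_t,u_t\rangle\le\Delta+LU/2$. Since $q_t=u_t-z_t$ and $\eta L\le\omega$,
$$Q/4\le\eta\Delta+2\omega U+\eta\sum_{t=1}^T\langle g_t,z_t\rangle.\tag{9}$$
For $t<T$, substitute $z_t=(z_t-z_{t+1}-\eta\zeta_{t+1})/b_t$. The terms containing $\zeta_{t+1}$ explicitly have mean zero. Summation by parts leaves three boundary terms, counting $\langle g_T,z_T\rangle$, each at most $Nz^*g^*/\omega$. It also leaves
$$\sum_{t=2}^{T-1}\Big\langle\frac{g_t-g_{t-1}}{b_t},z_t\Big\rangle+\sum_{t=2}^{T-1}\Big\langle g_{t-1}\Big(\frac1{b_t}-\frac1{b_{t-1}}\Big),z_t\Big\rangle .$$
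Because $|b_t-b_{t-1}|\le|d_t-d_{t-2}|/2$, Lemma 5 bounds the second sum by $4z^*g^*\kappa U/\omega^2$. Because $\eta L\le\omega^2$, the first sum multiplied by $\eta$ is at most
$$\omega\sum_t\|u_{t-1}\|\big(\|u_t\|+\|q_t\|\big)\le3\omega U+Q/8 .$$
Take expectations in (9) and absorb $\mathbb EQ/8$. ∎

### A.2 Identification of the friction

*Proof of Theorem 1.* In this proof $O(\cdot)$ may depend on the fixed data. As usual, $O_P(1)$ and $o_P(1)$ denote quantities that are bounded, or tend to zero, in probability. Set
$$a=1-\beta\sim\alpha h,\qquad \Lambda^2=\frac{h^3}{2\alpha\mu}=\frac{\kappa\eta^2}{2a},\qquad \omega=\Lambda^{3/4}h^{1/8}.$$
We must show that $d_t/\Lambda-H^\star(\sigma(X_t))\to0$. The hypotheses give $\Lambda\to0$ and $h/\Lambda^2\to0$. Hence
$$\omega/\Lambda\to0,\qquad h/\omega^2\to0,\qquad \kappa\eta^2/\omega^4\to0,\qquad \varepsilon/\Lambda\to0 .$$
In particular $\omega$ is admissible for small $h$.

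*Global estimates.* We have $g^*\le B$ and $z^*\le2B\eta/\omega$. Lemma 7 therefore gives $\mathbb EQ=O(\eta+\omega\,\mathbb EU)$. Taking every entry of $A$ equal to $\Lambda$ in (8) gives $\mathbb EU=O((\eta^2T+\mathbb EQ)/\Lambda)$. Since $\omega/\Lambda\to0$ and $\eta T\to\infty$,
$$\mathbb EU=O(\eta^2T/\Lambda),\qquad \mathbb EQ=o(\eta^2T).\tag{10}$$
Put $M_k=0$ for $k\le0$. For the uniform time $t$ and every deterministic $j\ge0$,
$$\mathbb E\|M_{t-j}\|_1\le\frac{\kappa\,\mathbb EU}{aT}\le C_0\Lambda,\tag{11}$$
where $C_0$ does not depend on $j$.

*A window ending at $t$.* Let $\ell=\lceil1/a\rceil$ and fix an integer $J\ge2$. Put $k_0=t-J\ell$ and $\mathcal I=\{k_0+1,\dots,t\}$. We discard the event that $k_0\le0$ or $t=T$, whose probability tends to zero. Each index lies in $\mathcal I$ with probability at most $J\ell/T$. By (10),
$$\sum_{k\in\mathcal I}\|u_k\|^2=O_P(\eta^2\ell/\Lambda),\qquad \sum_{k\in\mathcal I}\langle b_k,q_k^2\rangle=o_P(\eta^2\ell).\tag{12}$$
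By (11), (12) and Lemma 5, both $M_k$ and $d_k$ have maximum and total variation $O_P(\Lambda)$ on $[k_0,t]$. Cauchy–Schwarz gives
$$\sum_{k\in\mathcal I}\|u_k\|=O_P(\eta\ell/\sqrt\Lambda)=o_P(1).$$
Write $\sigma=\sigma(X_t)$ from now on. Then $\sigma(X_{k+1})-\sigma=o_P(1)$ uniformly in $k\in\mathcal I$.

*Balance of noise and dissipation.* Sum (7) over an interval $I\subseteq\mathcal I$. The boundary terms are $O(\eta^2/\omega^2)=o(\eta^2\ell)$. After centring $\zeta_{k+1}^2$, the martingale increments are $O(\eta^2/\omega)$. By Doob's inequality, applied conditionally on $t$, their partial sums are uniformly $O_P(\eta^2\sqrt\ell/\omega)=o_P(\eta^2\ell)$. Uniformly in $I$, therefore,
$$\sum_{k\in I}(2b_k-b_k^2)z_k^2=\eta^2|I|\sigma^2+o_P(\eta^2\ell).\tag{13}$$
In particular $\sum_{\mathcal I}b_kz_k^2=O_P(\eta^2\ell)$.

Let $\Pi_k=r_kc_k^\top/s_k$ be the friction without the stabiliser. We replace the summand in (13) by $2\Pi_kv_k^2$ in three steps, each with total absolute error $o_P(\eta^2\ell)$. With probability tending to one, $d_k\le1$ on $[k_0,t]$, and then $d_{k-1}+d_k\lesssim b_k$ on $\mathcal I$.

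1. Since $2b_k-b_k^2=1-(1-\omega)^2e^{-d_{k-1}-d_k}$,
$$|2b_k-b_k^2-2d_k|\lesssim\omega+|d_k-d_{k-1}|+(d_{k-1}+d_k)^2 .$$
Multiply by $z_k^2$ and sum over $\mathcal I$. The first error is at most $2\omega\sum u_k^2+2\sum b_kq_k^2$, which is $o_P(\eta^2\ell)$ by (12). The second is $O_P(\Lambda\eta^2/\omega^2)$ and the third is $O_P(\Lambda\eta^2\ell)$.
2. We have $d_k|u_k^2-z_k^2|\lesssim b_k|q_k|(|q_k|+2|z_k|)$. Its sum is $o_P(\eta^2\ell)$ by (12) and Cauchy–Schwarz.
3. We have $0\le u_k^2-v_k^2\le d_{k-1}u_k^2$ and $0\le\Pi_k-d_k\le\varepsilon$. The resulting error is $O_P(\Lambda^2+\varepsilon)\sum u_k^2=o_P(\eta^2\ell)$.

Rescale by $\bar M_k=M_k/\Lambda$, $Y_k=\Pi_k/\Lambda$ and $K_k=\kappa v_k^2/\Lambda$. Then $\bar M_k=\beta\bar M_{k-1}+K_k$. Multiplying the modified (13) by $a/\eta^2$ gives
$$\max_{I\subseteq\mathcal I}\Big\|\sum_{k\in I}(Y_kK_k-a\sigma^2)\Big\|=o_P(1),\tag{14}$$
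where the maximum is over intervals.

*Positivity.* Let $Z=\max_{\mathcal I}\|\bar M_k\|_1=O_P(1)$, so that $Y_k\le Z$. Apply (14) to the first $\ell$ indices of $\mathcal I$. Their total input $\sum K_k$ is entrywise at least $(\sigma_0^2-o_P(1))/Z$. With $k_1=k_0+\ell$, it follows that
$$\bar M_k\ge\beta^{J\ell}\big(\sigma_0^2-o_P(1)\big)/Z\qquad(k_1\le k\le t).$$
Since $\beta^{J\ell}\to e^{-J}$, the array $1/\bar M_k$ is uniformly $O_P(1)$ on $[k_1,t]$.

*An entropy inequality.* Let $H=H^\star(\sigma)$. Comparing $\Psi_\sigma(H)$ with its value at the all-ones array, and using $\sigma_0\le\sigma\le B$, shows that the entries of $H$ lie in a fixed compact subset of $(0,\infty)$. For a positive array $M$ with $Y=rc^\top/s$, define
$$\mathcal D(M)=\sum_{\text{entries}}\big(Y\log(Y/H)-Y+H\big),\qquad \chi=\log(Y/H).$$
On each layer, $\log H$ and $\chi$ are sums of a function of the row and a function of the column. Also, $M$ and $Y$ have the same row and column sums. A layer therefore contributes
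$$\sum_ir_i\log(r_i/s)+\sum_jc_j\log c_j-\langle M,\log H\rangle-s+\|H\|_1$$
to $\mathcal D$. This expression is convex in $M$, and its gradient is $\chi$.

By (2), $\langle\sigma^2/H-H,\chi\rangle=0$. Consequently
$$\langle\sigma^2/Y-Y,\chi\rangle=\langle\sigma^2/Y-\sigma^2/H,\chi\rangle-\langle Y-H,\chi\rangle\le-\mathcal D(M).\tag{15}$$
Indeed, the first term on the right is nonpositive entry by entry, and
$$\langle Y-H,\chi\rangle-\mathcal D(M)=\sum\big(H\log(H/Y)-H+Y\big)\ge0 .$$

Write $\mathcal D_k,\chi_k$ for the values at $\bar M_k$. We have $\beta(\bar M_k-\bar M_{k-1})=K_k-a\bar M_k$ and $\langle\bar M_k,\chi_k\rangle=\langle Y_k,\chi_k\rangle$. For $k_1<k\le t$, convexity and (15) give
$$\beta(\mathcal D_k-\mathcal D_{k-1})\le\langle K_k-aY_k,\chi_k\rangle\le\langle Y_kK_k-a\sigma^2,\chi_k/Y_k\rangle-a\mathcal D_k .$$
As $\beta+a=1$, iteration yields
$$\mathcal D_t\le\beta^{t-k_1}\mathcal D_{k_1}+\sum_{k=k_1+1}^t\big\langle Y_kK_k-a\sigma^2,\ \beta^{t-k}\chi_k/Y_k\big\rangle .$$
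The array $\chi_k/Y_k$ is a smooth function of $\bar M_k$. By positivity and the variation bound on $\bar M_k$, the weights $\beta^{t-k}\chi_k/Y_k$ have maximum and total variation $O_P(1)$. Summation by parts and (14) show that the sum is $o_P(1)$. Hence
$$\mathcal D_t\le C_1e^{-(J-1)}\big(1+\|\bar M_{k_1}\|_1\big)^2+o_P(1).$$
Here $C_1$ is independent of $J$, and $\mathbb E\|\bar M_{k_1}\|_1\le C_0$ by (11). Letting $h\to0$ and then $J\to\infty$ proves that $\mathcal D_t\to0$ in probability. Since $H$ stays in a compact set of positive arrays, $Y_t-H\to0$. Finally, $|d_t/\Lambda-Y_t|\le\varepsilon/\Lambda\to0$. ∎

### A.3 The convergence rate

*Proof of Theorem 2.* Take $\omega=\sqrt{\eta L}$. The choice of parameters gives
$$\eta T=\frac{N\Delta}{\Gamma^2},\qquad \frac\nu\kappa\le\frac{2\Delta}{NL},\qquad \varepsilon\le\omega,\qquad \frac\omega L=\frac\eta\omega .\tag{16}$$
In this proof $O(\cdot)$ may depend on $N,L,\Delta,B,\Gamma$, and "large $T$" refers to a threshold depending only on these numbers. Thus $\eta$ has order $T^{-1}$, $\omega$ has order $T^{-1/2}$, and $\kappa=O(T^{1/10})$. We first use crude estimates to dispose of the last term of Lemma 7.

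*Crude bounds on $U$ and $g^*$.* Let
$$\mathcal E=\max_{1\le\tau\le T}\Big[\eta\big(f(X_{\tau+1})-\inf f\big)+\tfrac12\|u_\tau\|^2+\tfrac12\sum_{t<\tau}\langle1-\theta_t,u_t^2\rangle\Big].$$
The array $\bar u_t=u_t+\eta\zeta_t$ is $\mathcal F_{t-1}$-measurable. Pair the first equation of (4) with $u_t$, and use (5) and smoothness. This gives
$$\mathcal E\le\eta\Delta+\tfrac12\omega^2U+\eta^2\sum_t\|\zeta_t\|^2+\eta\max_\tau\Big|\sum_{t\le\tau}\langle\zeta_t,\bar u_t\rangle\Big| .$$
Lemma 6, with all entries of $A$ equal to $\omega$, gives
$$U\lesssim(\eta\Delta+\mathcal E)/\omega .\tag{17}$$
For large $T$ the term $\omega^2U/2$ is therefore at most $(\eta\Delta+\mathcal E)/2$ and can be absorbed. By Doob's inequality and $\mathbb E\|\bar u_t\|^2\le\mathbb E\|u_t\|^2$, the martingale maximum has $L^2$ norm at most $2B\sqrt{\mathbb EU}$. Using (17) again,
$$\|\mathcal E/\eta\|_{L^2}=O\Big(1+\sqrt{1+\|\mathcal E/\eta\|_{L^2}}\Big),$$
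so $\|\mathcal E/\eta\|_{L^2}=O(1)$. By (17), $\|U\|_{L^2}=O(T^{-1/2})$. Since $\|\nabla f\|^2\le2L(f-\inf f)$, we also have $\|g^*\|_{L^4}=O(1)$.

*A crude bound on $z^*$.* Equation (7) gives
$$\|z_t\|^2\le(1-\omega)\|z_{t-1}\|^2+\eta^2\|\zeta_t\|^2+D_t,$$
where $D_t=-2\eta\langle(1-b_{t-1})z_{t-1},\zeta_t\rangle$ is a martingale difference. Hence $\mathbb E\|z_t\|^2\le\eta^2B^2/\omega$ and $\mathbb ED_t^2\le4\eta^4B^4/\omega$. Unrolling the recursion shows that $\|z_t\|^2$ has $L^2$ norm $O(\eta^2/\omega)$. By Doob's inequality, the same bound holds for its maximum over any $\lceil1/\omega\rceil$ consecutive steps. Summing the squares of these bounds over $O(\omega T)$ such blocks gives
$$\|z^*\|_{L^4}=O\big(\eta(T/\omega)^{1/4}\big)=O(T^{-5/8}).$$
Hölder's inequality with exponents $4,4,2$ now yields
$$\mathbb E\Big[z^*g^*\Big(\frac N\omega+\frac{\kappa U}{\omega^2}\Big)\Big]=O\big(T^{-5/8}\,T^{1/10}\,T^{1/2}\big)=O(T^{-1/40}).$$
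For large $T$ this is at most $\Delta$. Lemma 7 then reads, with an absolute constant,
$$\mathbb EQ\lesssim\eta\Delta+\omega\,\mathbb EU.\tag{18}$$

*Comparison with the best rank-1 friction.* Choose $H\in\mathcal R$ with $\|H\|_1+\langle\sigma^2,1/H\rangle\le3\Gamma$, and put $A^0=N\omega H/\Gamma$. By (16),
$$\|A^0\|_1\le3N\omega,\qquad \eta^2T\langle\sigma^2,1/A^0\rangle\le3\eta\Delta/\omega .$$
Let $K\ge1$ be an absolute constant, fixed below. On an $m\times n$ layer write $A^0=w\,xy^\top$ with probability vectors $x,y$, and set
$$A=(w+Kmn\omega)\,(x+\mathbf 1/m)(y+\mathbf 1/n)^\top .$$
Then $A\in\mathcal R$, $A\ge\max(A^0,K\omega)$ and $\|A\|_1\le16KN\omega$. For large $T$ we have $K\omega\le1$ and $N\omega\le1$. Since $\|\sigma\|\le\|\sigma\|_1\le\Gamma$, it follows that $\eta^2T\|\sigma\|^2\le\eta N\Delta\le\eta\Delta/\omega$. Thus (8) gives
$$\mathbb EU\lesssim\frac{K\eta\Delta}\omega+\frac{\mathbb EQ}{K\omega},$$
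with a constant independent of $K$. Combining this with (18) and fixing $K$ large enough yields
$$\mathbb EU\lesssim\eta\Delta/\omega,\qquad \mathbb EQ\lesssim\eta\Delta.\tag{19}$$
Also, $\sum_t\|d_t\|_1\le\kappa U\min\{T,1/(1-\beta)\}\le2TU/(\mu\nu)=2TNLU/\Delta$. Hence
$$\mathbb E\sum_{t<T}\|b_t\|_1\lesssim N\omega T.\tag{20}$$

*From energy to gradients.* Let $\lambda>0$, and let $\phi_t$ be $g_t/\lambda$ with its entries truncated to $[-1,1]$. Then $\langle g_t,\phi_t\rangle\ge\|g_t\|_1-N\lambda$ and $\|\phi_{t+1}-\phi_t\|\le L\|u_t\|/\lambda$. Pair (6) with $\phi_t$ and sum by parts:
$$
\begin{aligned}
\eta\sum_{t=1}^T\langle g_t,\phi_t\rangle
&=\sum_{t<T}\langle q_t,\phi_{t+1}-\phi_t\rangle-\langle q_T,\phi_T\rangle+\sum_{t<T}\langle\omega\theta_tu_t-b_tq_t,\phi_{t+1}\rangle\\
&\le\frac L\lambda\sqrt{\frac{QU}\omega}+\sqrt{NQ}+\omega\sqrt{NTU}+\Big(Q\sum_{t<T}\|b_t\|_1\Big)^{1/2}.
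\end{aligned}
$$
Take expectations and apply Cauchy–Schwarz, (19) and (20). After division by $\eta T$, (16) gives
$$\mathcal G_T\lesssim N\lambda+\frac{\Gamma^2\omega}{N\lambda}+\frac\Gamma{\sqrt T}+\Gamma\sqrt\omega .$$
Choose $\lambda=\Gamma\sqrt\omega/N$. For large $T$ we have $\omega T\ge1$, so
$$\mathcal G_T\lesssim\Gamma\sqrt\omega=(NL\Delta\Gamma^2/T)^{1/4}.\qquad∎$$

*Proof of Proposition 3.* The lower bound follows from $H+\sigma^2/H\ge2\sigma$. Optimising over constant arrays gives the bound $\sqrt N\|\sigma\|$.

For the last claim, work on one layer and write $\bar\sigma=\sum_{l\le k}w_lx_ly_l^\top$ with probability vectors $x_l,y_l$. After an arbitrarily small increase of $\bar\sigma$, we may assume that all these vectors and weights are positive. Take
$$H=k^{-1/2}\Big(\sum_l\sqrt{w_l}\,x_l\Big)\Big(\sum_l\sqrt{w_l}\,y_l\Big)^{\!\top}.$$
Then $H\ge\bar\sigma/\sqrt k$, so $\langle\sigma^2,1/H\rangle\le\sqrt k\|\bar\sigma\|_1$. Cauchy–Schwarz gives $\|H\|_1=k^{-1/2}(\sum_l\sqrt{w_l})^2\le\sqrt k\|\bar\sigma\|_1$. ∎

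### A.4 The lower bound for marginal methods

*Proof of Theorem 4.* Part (a) is Theorem 2 with $N=(n+1)^2$ and $B=4(n+1)$. For part (b), we hide a block of noisy entries from the row and column sums. Here "large $T$" refers to a threshold depending only on $n,L,\Delta$.

*The noise.* Let $k=n^{2/3}$, an even integer. Index rows and columns by $0,\dots,n$, and call the entries with $i,j\ge1$ the bulk. For $I,J\subseteq\{1,\dots,n\}$ of size $k$, and $i,j\ge1$, put
$$\sigma_{ij}^2=\frac1{n^2}+\frac{\mathbb 1_{\{i\in I,\,j\in J\}}}k,\qquad \sigma_{i0}^2=2-\mathbb 1_{\{i\in I\}},\qquad \sigma_{0j}^2=2-\mathbb 1_{\{j\in J\}},\qquad \sigma_{00}^2=1 .$$
Row $0$ and column $0$ of $\sigma^2$ each sum to $2n+1-k$. Every other row and column sums to $2+1/n$. These sums do not depend on $I,J$.

The array $\sigma$ is bounded by the sum of four rank-1 matrices: $\sqrt2$ on row $0$, $\sqrt2$ on column $0$, $1/n$ on the bulk, and $k^{-1/2}$ on $I\times J$. Their entries total at most $6n$. Proposition 3 gives $\Gamma(\sigma)\le12n$.

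Our objectives will satisfy $\|\nabla f\|_\infty\le1/(2n)$, which is at most $\sigma_{ij}/2$ for every entry. Let the entries of $G_t$ be conditionally independent, with values $\pm\sigma_{ij}$ and means $\partial_{ij}f(X_t)$. Their conditional variances lie in $[\tfrac34\sigma_{ij}^2,\sigma_{ij}^2]$. Since $G_t^2=\sigma^2$, the array $W$ in (3) is constant in time and independent of $f,I,J$.

Adafactor's clipping divides the update by a function of $\sum G_t^2/\hat V$, where $\hat V$ is its factored second moment. The array $\hat V$ is constant on each of the four blocks determined by the index $0$, and the block sums of $\sigma^2$ do not depend on $I,J$. Clipping thus multiplies $W$ by a fixed scalar, and is covered by what follows.

Put
$$\tau=\min\Big\{T,\frac1{1-\rho}\Big\},\qquad w=(1-\rho)\tau W,\qquad w_0=\sqrt{\frac\Delta{kLT}} .$$
Sort the bulk entries by $w$. Call the lower half *slow* and the upper half *fast*. Either $w\le w_0$ on every slow entry, or $w>w_0$ on every fast entry.

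*Case 1: $w\le w_0$ on every slow entry.* Take any $I,J$, and set
$$\delta=\frac1{2n}\sqrt{\frac\Delta{w_0T}},\qquad D=4w_0T\delta .$$
Let $f(X)=\sum_{\text{slow}}\psi(X_{ij})$, where $\psi'=\delta$ on $[-D,\infty)$, $\psi'=0$ on $(-\infty,-D-\delta/L]$, and $\psi'$ is linear in between. This $f$ is convex with an $L$-Lipschitz gradient. For large $T$ we have $T^{-1/2}\le\delta\le1/(2n)$, and the initial gap is
$$\frac{n^2}2\Big(\delta D+\frac{\delta^2}{2L}\Big)\le4n^2\delta^2w_0T=\Delta .$$

Solving (3) gives $X_t=-\sum_{s<t}(1-\rho^{t-s})WG_s$, and $0\le(1-\rho^{t-s})W\le w$. Bulk variances are at most one. On a slow entry, therefore,
$$\mathbb E|X_{t,ij}|\le w_0(T\delta+\sqrt T)\le D/2 .$$
By Markov's inequality, $\psi'(X_{t,ij})=\delta$ with probability at least $1/2$. Hence
$$\mathcal G_T\ge\frac{n^2\delta}4=\frac n8\Big(\frac{kL\Delta}T\Big)^{1/4}=\frac{n^{7/6}}8\Big(\frac{L\Delta}T\Big)^{1/4}.$$

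*Case 2: $w>w_0$ on every fast entry.* By averaging, some block $I\times J$ contains at least $k^2/2$ fast entries. Choose $k^2/2$ of them and call them *hot*. Since $n^2=k^3$, the slow entries can be divided into groups of size $k$, one for each hot entry. For each hot entry define
$$x=X_{\rm hot}+k^{-1/2}\sum_{\text{group}}X_{ij},\qquad \tilde W=W_{\rm hot}+\frac1k\sum_{\text{group}}W_{ij}\in[W_{\rm hot},2W_{\rm hot}].$$
Put $\lambda=Lw_0/(2\tau)$ and $L'=\lambda/((1-\rho)\tilde W)$. Because $w_{\rm hot}>w_0$, we have $L'\le L/2$. Let $\psi'(x)$ be $L'x$ truncated to $[-\frac1{2n},\frac1{2n}]$, and let $f$ be the sum of the functions $\psi(x)$ over the hot entries.

The coefficient vectors of the forms $x$ have disjoint supports and squared norm $2$. Thus $f$ is convex, has an $L$-Lipschitz gradient, and is minimised at $X_1=0$. Moreover,
$$\|\nabla f\|_1\ge\sqrt k\sum_{\text{hot}}|\psi'(x)|.\tag{21}$$

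Fix one hot entry. By (3), with $x_0=x_1=0$,
$$x_{t+1}-x_t=\rho(x_t-x_{t-1})-(1-\rho)\tilde W\big(\psi'(x_t)+\tilde\zeta_t\big),$$
where
$$\tilde\zeta_t=\frac1{\tilde W}\Big(W_{\rm hot}\zeta_{t,\rm hot}+k^{-1/2}\sum_{\text{group}}W_{ij}\zeta_{t,ij}\Big).$$
The conditional variance of $\tilde\zeta_t$ is at least $3/(16k)$. In the bulk $\sigma^2\le2/k$, so by Hoeffding's lemma $\tilde\zeta_t$ is conditionally sub-Gaussian with variance proxy $4/k$.

Define $y_{-1}=0$, $y_0=1$ and $y_{j+1}=(1+\rho-\lambda)y_j-\rho y_{j-1}$. Set
$$S_t=-\lambda\sum_{1\le s<t}y_{t-1-s}\,\tilde\zeta_s .$$
By induction, $\psi'(x_t)=S_t$ for all $t\le T$ on the event $\max_{t\le T}|S_t|\le1/(2n)$. We claim that, for large $T$,
$$\frac\tau\lambda\lesssim\sum_{j<T/3}y_j^2\le\sum_{j<T}y_j^2\lesssim\frac\tau\lambda .\tag{22}$$

To prove this, fix $K\ge1$. Let $r=1-K/T$, $p=r(1+\rho-\lambda)$ and $p'=r^2\rho$. The sequence $r^jy_j$ satisfies the recurrence with coefficients $p$ and $-p'$. For large $T$ we have $r\ge1/2$, $\lambda\le1$ and $\lambda\tau T=Lw_0T/2\ge2K^2$. Then $p\ge0$ and
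$$\frac1\tau\le1-p'\le\frac{3K}\tau,\qquad 1+p'-p=(1-r)(1-r\rho)+r\lambda\in[\lambda/2,\,2\lambda].$$
The recurrence is therefore stable. The variance formula for a second-order autoregression gives
$$F(K):=\sum_{j\ge0}r^{2j}y_j^2=\frac{1+p'}{(1-p')(1+p'-p)(1+p'+p)},\qquad\text{so}\qquad\frac\tau{K\lambda}\lesssim F(K)\lesssim\frac\tau\lambda .$$
The case $K=1$ gives the upper bound in (22). The terms of $F(K)$ with $j\ge T/3$ total at most $e^{-2(K-1)/3}F(1)$. For a large absolute constant $K$ this is at most $F(K)/2$, which gives the lower bound.

Now $\lambda^2\cdot\tau/\lambda=Lw_0/2$. By (22), every $S_t$ with $t\le T$ is sub-Gaussian with variance proxy $\lesssim Lw_0/k$. For $t\ge T/2$ we also have $\mathbb ES_t^2\gtrsim Lw_0/k$. For these $t$, the Paley–Zygmund inequality applied to $S_t^2$ gives an absolute $c>0$ with
$$\mathbb P\big(|S_t|\ge c\sqrt{Lw_0/k}\big)\ge c .$$
Since $w_0$ has order $T^{-1/2}$, a union bound gives
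$$\mathbb P\Big(\max_{t\le T}|S_t|>\frac1{2n}\Big)\le2T\exp\Big(-\frac{c'k}{n^2Lw_0}\Big)\longrightarrow0,$$
with $c'>0$ absolute. Hence $\mathbb E|\psi'(x_t)|\gtrsim\sqrt{Lw_0/k}$ for large $T$ and $T/2\le t\le T$. Inserting this into (21) yields
$$\mathcal G_T\gtrsim k^2\sqrt{Lw_0}=k^{7/4}\Big(\frac{L\Delta}T\Big)^{1/4}=n^{7/6}\Big(\frac{L\Delta}T\Big)^{1/4}.$$
None of the thresholds on $T$ depended on $\rho$ or $W$, so the proof is complete. ∎
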